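# A Randomized Algorithm for Convex Polynomial SDP in Matrix Multiplication Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Nie and Yuan extended semidefinite programming by a convex quadratic term in the objective. We allow the objective to be any convex polynomial of fixed degree $d\ge4$ in the $N$ entries of the matrix variable, given by its $\Theta(N^d)$ coefficients. The feasible set is assumed to be bounded, with a known strictly feasible point. We give a randomized algorithm that reaches accuracy $\epsilon$ with polylogarithmically many products of an $N^{d-1}\times N$ matrix by an $N\times N$ matrix. Its remaining work is linear in the number of coefficients, up to logarithmic factors. For quartics the cost is $N^{4.2}$ arithmetic operations up to such factors, against $N^5$ for cutting plane methods. The exponent exceeds $d$ by an amount that tends to zero as $d$ grows. If the exponent of matrix multiplication is 2, the bound is optimal up to $N^{o(1)}$ for even $d$.

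**key words:** convex polynomial, quadratic semidefinite programming, bundle method, fast matrix multiplication, complexity.

## 1 Introduction

Let $\mathcal S^n$, $n\ge2$, be the space of real symmetric $n\times n$ matrices, with inner product $\langle A,B\rangle=\operatorname{tr}(AB)$ and norm $\|\cdot\|$. Semidefinite programming (SDP) minimizes a linear function over

$$\mathcal F=\{X\in\mathcal S^n:\ \langle A_i,X\rangle=b_i,\ i=1,\dots,m,\ X\succeq0\}.\tag{1.1}$$

Nie and Yuan [17] added a convex quadratic term to the objective. They showed that a potential reduction method solves the resulting problem (QSDP) in $O(\sqrt n\log(1/\epsilon))$ iterations, as in the linear case. It is natural to ask what a convex term of higher degree costs.

We identify $\mathcal S^n$ isometrically with $\mathbb R^N$, $N=n(n+1)/2$, and consider

$$(PSDP)\qquad f^*=\min\{f(X):\ X\in\mathcal F\}.\tag{1.2}$$

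Here $f$ is a polynomial of degree at most $d$, given by the full list of its coefficients, and $d\ge4$ is fixed. A single evaluation of $f$ takes order $N^d$ operations, which is more than interior point methods spend on a whole QSDP. The main question is therefore how often the coefficients have to be used.

Nesterov [16] asked for an efficient method of minimizing convex polynomials, since they are the subproblems of higher-order Newton methods. Slot, Steurer and Wiedmer [19] proved polynomial solvability over polyhedra, by a solution bound and the ellipsoid method. Other methods exploit extra structure: sos-convexity [2], a leading term that is a sum of powers of given linear forms [1], [5], [6], or degree three [21]. For a general convex polynomial, the best published bound that we know comes from cutting plane methods [12], [20]. They evaluate the gradient $O(N\log(N/\epsilon))$ times, which costs $N^{d+1}$ operations up to logarithms.

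**Assumption 1.1** *The polynomial $f$ is convex on all of $\mathcal S^n$, and its coefficients have absolute value at most 1. The $A_i$ are linearly independent, and $\|X\|\le1$ on $\mathcal F$. A point $X^0\in\mathcal F$ with $X^0\succeq\varrho I$, $\varrho>0$, is given.*

The two bounds by 1 are normalizations. Convexity is a promise, because testing it is NP-hard [3]. For an accuracy $\epsilon\in(0,1)$ and a failure probability $\delta\in(0,1)$, put

$$L=\log\frac{N}{\varrho\,\epsilon\,\delta}.\tag{1.3}$$

We count exact operations on real numbers, including comparisons, square roots and drawing a standard normal variable. Constants in $O(\cdot)$ depend only on $d$.

By a *product* we mean the multiplication of an $N^{d-1}\times N$ matrix by an $N\times N$ matrix. This is the operation by which one changes variables in $f$. Let its cost be $N^{\omega_d+o(1)}$, and let $\omega<2.38$ be the exponent for square matrices [9]. Splitting into blocks gives $d\le\omega_d\le d-2+\omega$ and $\omega_{d+1}\le\omega_d+1$. It is known that $\omega_4<4.2$ and $\omega_6<6.16$ [13], and that $\omega_d-d\to0$ as $d\to\infty$ [15].

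Our main result, Theorem 3.4, is that under Assumption 1.1 problem (1.2) can be solved to accuracy $\epsilon$, with probability $1-\delta$, by

$$O(L^8)\ \text{products and}\ O(N^dL^8)\ \text{further operations}.\tag{1.4}$$

Up to logarithms, the whole problem thus costs less than $N^{1/5}$ evaluations of $f$. The exponent $1/5$ can be replaced by any positive number when $d$ is large enough.

The difficulty is that the points visited by an iterative method depend on each other, so the evaluations cannot be collected into one matrix product. We never evaluate the gradient at the trial points themselves. We replace each trial point by a combination of random vectors that were drawn in advance, and process all these vectors together. The replacement error is about as long as the step, but convexity makes it harmless when it has the right covariance. The trial points solve a nested sequence of QSDPs, and the nesting ensures that about $N$ random vectors suffice.

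Several ingredients come from elsewhere. The outer loop is iterative refinement as in [1], and related inequalities for convex polynomials appear in [2]. Our scaling matrix is a computable substitute for the $\ell$-position of a convex body [11], found by an iteration in the spirit of the one for Lewis weights [8]. The inner loop is a bundle method [14]. Dyadic accumulation of noise is used in [10], and batching delayed updates by rectangular multiplication is used for linear programming in [7].

Section 2 gives approximate optimal conditions. Section 3 presents the algorithm and its complexity, an extension to several polynomials, and a lower bound. Section 4 shows how the search direction is computed.

## 2 Optimal conditions

Our estimates rest on a fact about polynomials in one variable.

**Lemma 2.1** *There is a constant $\kappa\ge1$, depending only on $d$, such that every real polynomial $\phi$ of degree at most $d$ satisfies*

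$$|\phi(t)|,\ |\phi'(t)|,\ |\phi''(t)|\ \le\ \kappa\max_{0\le s\le1}|\phi(s)|,\qquad |t|\le4.\tag{2.1}$$

**Proof** Apply the Lagrange interpolation formula at the nodes $0,1/d,\dots,1$ and differentiate it. This also gives a computable value of $\kappa$. **QED**

Fix $X\in\mathcal F$ and a number $\Delta>\epsilon$, which will be an estimate of $f(X)-f^*$. Define

$$c=\frac{\nabla f(X)}{\Delta},\qquad r(h)=\frac{f(X+h)-f(X)-\langle\nabla f(X),h\rangle}{\Delta}+\|h\|^2.\tag{2.2}$$

Then

$$f(X+h)\le f(X)+\Delta\big(\langle c,h\rangle+r(h)\big).\tag{2.3}$$

The polynomial $r$ satisfies $r(0)=0$, $\nabla r(0)=0$ and $\nabla^2r\succeq2I$. For $0\le t\le1$ we have $0\le r(th)\le r(h)$. Hence Lemma 2.1 and Taylor's formula give

$$r(th)\le\kappa t^2\,r(h),\qquad |t|\le4.\tag{2.4}$$

Put

$$M=16\kappa(\kappa+4),\qquad \Omega=\{h:\ r(h)\le M\},\qquad \gamma(h)=\inf\{s>0:\ h/s\in\Omega\}.\tag{2.5}$$

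The set $\Omega$ is compact and convex, with $0$ in its interior. Its gauge $\gamma$ is subadditive and positively homogeneous, but need not be even. By convexity of $r$,

$$\gamma(h)\le1+r(h)/M.\tag{2.6}$$

We call $h$ a *good direction* if

$$X+h\in\mathcal F,\qquad \langle c,h\rangle\le-\tfrac14,\qquad \gamma(h)\le2.\tag{2.7}$$

The next lemma shows that $X$ is nearly optimal unless a good direction exists, and that any good direction makes substantial progress.

**Lemma 2.2** *(a) Suppose that*

$$\Delta/2<f(X)-f^*\le\Delta.\tag{2.8}$$

*Then there is $h^*$ with $X+h^*\in\mathcal F$, $\langle c,h^*\rangle\le-\frac12$ and $\gamma(h^*)\le\frac14$.*

*(b) Let $\theta=1/(32\kappa M)$. If $h$ is a good direction, then $X+\theta h\in\mathcal F$ and*

$$f(X+\theta h)\le f(X)-\theta\Delta/8.\tag{2.9}$$

**Proof** (a) Let $X^*$ solve (1.2), let $h^*=X^*-X$, and let $\phi(t)=(f(X+th^*)-f^*)/\Delta$. Then $0\le\phi\le1$ on $[0,1]$. By convexity,

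$$\langle c,h^*\rangle=\phi'(0)\le\phi(1)-\phi(0)<-\tfrac12.$$

By Lemma 2.1 and $\|h^*\|\le2$,

$$r(h^*)=\phi(1)-\phi(0)-\phi'(0)+\|h^*\|^2\le\kappa+4.$$

Now (2.4) gives $r(4h^*)\le M$.

(b) Feasibility follows from $0<\theta<1$. Since $h/2\in\Omega$, (2.4) gives $r(\theta h)\le4\kappa\theta^2M=\theta/8$. Substitute this in (2.3). **QED**

## 3 The descent algorithm

We first construct a scaling matrix $B$ adapted to $\Omega$. Let $\xi$ denote a standard normal vector in $\mathbb R^N$, and write $\|h\|_B=\|B^{-1}h\|$. We want $B\xi$ to have bounded gauge on average, while $\Omega$ has radius about $\sqrt N$ in the norm $\|\cdot\|_B$.

The polynomial $r$ has $O(N^d)$ monomials, all of degree at least two, with coefficients $O(N^d/\epsilon)$. Hence $\beta=\epsilon/(C_0N^d)$, with a suitable constant $C_0\ge1$, satisfies

$$\mathbb E\,r(\beta\xi)\le\tfrac12.\tag{3.1}$$

Set

$$T=\lceil\log_2\beta^{-2}\rceil,\qquad \alpha=2\kappa NT,\qquad R^2=4\kappa^3(M+1)NT^2.\tag{3.2}$$

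Note that $T=O(L)$ and $R^2=O(NL^2)$.

**Algorithm 3.1** *Set $B_0=\beta I$. For $t=0,\dots,T-1$ do*

**Step 1** *Compute $H_t=\mathbb E\,\nabla^2r(B_t\xi)$ and $W_t=\alpha(H_0+\dots+H_t)$.*

**Step 2** *Set $E_t=(I+B_t^TW_tB_t)^{-1}$ and $B_{t+1}=B_t(I+E_t)$.*

*Return $B=B_T$.*

**Lemma 3.2** *Algorithm 3.1 takes $O(N^dL)$ operations. Its output satisfies*

$$\mathbb E\,\gamma(B\xi)\le2,\tag{3.3}$$

*and, for all $h$,*

$$\gamma(h)\le\|h\|_B\le R\,\gamma(h),\qquad \|h\|_B\le\|h\|/\beta.\tag{3.4}$$

**Proof** Write $r(h)=\sum_kr_k[h,\dots,h]$ with symmetric tensors $r_k$. They are obtained from $f$ in $O(N^d)$ operations by repeated contraction with $X$. With $\Sigma=B_tB_t^T$, the formula for Gaussian moments gives

$$H_t=\sum_{k\ \mathrm{even}}k(k-1)\,(k-3)!!\ r_k[\Sigma,\dots,\Sigma,\cdot,\cdot],$$

where each of the $(k-2)/2$ copies of $\Sigma$ is contracted with two indices. This costs $O(N^d)$ operations, and Step 2 costs $O(N^3)$.

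We next bound $\mathbb E\,r(B_t\xi)$. Consider the convex polynomial

$$\phi(s)=\mathbb E\,r\big(B_t(I+sE_t)\xi\big).$$

Gaussian integration by parts gives

$$\phi'(s)=\operatorname{tr}\big(B_t^T\bar H(s)B_t\,(I+sE_t)E_t\big),\qquad \bar H(s)=\mathbb E\,\nabla^2r\big(B_t(I+sE_t)\xi\big)\succeq0.$$

Since $0\preceq E_t\preceq I$, we have $\phi'(s)\ge0$ for $s\ge-1$. By convexity, $0\le\phi'\le\phi'(0)$ on $[-1,0]$. Lemma 2.1, applied to $s\mapsto\phi'(-s)$, then gives $\phi'\le\kappa\phi'(0)$ on $[0,1]$. Moreover,

$$\phi'(0)=\operatorname{tr}(B_t^TH_tB_tE_t)\le\alpha^{-1}\operatorname{tr}(B_t^TW_tB_tE_t)\le N/\alpha.$$

Thus $\phi(1)-\phi(0)\le\kappa N/\alpha=1/(2T)$. Together with (3.1), this shows that

$$\mathbb E\,r(B_t\xi)\le1,\qquad t=0,\dots,T.\tag{3.5}$$

Inequality (3.3) follows from (2.6) and (3.5).

Let $u$ be a unit vector. By Jensen's inequality and (3.5), $\mathbb E\,r(\langle u,\xi\rangle Bu)\le1$. With probability greater than $1/7$ we have $\langle u,\xi\rangle\ge1$, and then $r(\langle u,\xi\rangle Bu)\ge r(Bu)$. So $r(Bu)\le7\le M$, which proves $\gamma(h)\le\|h\|_B$.

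If $\lambda$ is an eigenvalue of $B_t^TW_tB_t$, the corresponding eigenvalue of $B_{t+1}^TW_tB_{t+1}$ is

$$\lambda\Big(1+\frac1{1+\lambda}\Big)^2\ge\min\{1,2\lambda\}.$$

We also have $W_{t+1}\succeq W_t$ and $B_0^TW_0B_0\succeq\beta^2I$. Because $2^T\beta^2\ge1$, it follows that $B^TW_{T-1}B\succeq I$, that is,

$$\|h\|_B^2\le\alpha\sum_{t<T}\langle H_th,h\rangle.\tag{3.6}$$

Let $h\in\Omega$ and $\psi(s)=\mathbb E\,r(sh+B_t\xi)$. For $0\le s\le1$, convexity, (2.4) and (3.5) give

$$0\le\psi(s)\le\tfrac12r(2sh)+\tfrac12\mathbb E\,r(2B_t\xi)\le2\kappa(M+1).$$

By Lemma 2.1, $\langle H_th,h\rangle=\psi''(0)\le2\kappa^2(M+1)$. Now (3.6) gives $\|h\|_B\le R$, which proves $\|h\|_B\le R\gamma(h)$.

Finally, $B_{t+1}B_{t+1}^T\succeq B_tB_t^T$, so $BB^T\succeq\beta^2I$. This is the last inequality in (3.4). **QED**

We can now state the main algorithm. It calls Algorithm 4.3 of the next section for its directions. Let $\Delta_0=2\binom{N+d}{d}$, so that $|f|\le\Delta_0/2$ on $\mathcal F$. Put

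$$P=\lceil\log_2(\Delta_0/\epsilon)\rceil,\qquad q=\lceil4/\theta\rceil,\qquad q'=\lceil\log_2(qP/\delta)\rceil.$$

**Algorithm 3.3** *Set $X=X^0$ and $\Delta=\Delta_0$. While $\Delta>\epsilon$, perform Steps 1–3 exactly $qq'$ times and then halve $\Delta$.*

**Step 1** *Form $c$ and $r$ by (2.2), and compute $B$ by Algorithm 3.1.*

**Step 2** *Compute a direction $h$ by Algorithm 4.3.*

**Step 3** *If $f(X+\theta h)<f(X)$, replace $X$ by $X+\theta h$.*

**Theorem 3.4** *Let $d\ge4$ be fixed and let Assumption 1.1 hold. Algorithm 3.3 returns $X\in\mathcal F$, and with probability at least $1-\delta$,*

$$f(X)\le f^*+\epsilon.$$

*It always terminates after $O(L^8)$ products and $O(N^dL^8)$ further operations. Hence its total cost is $N^{\omega_d+o(1)}L^8$.*

**Proof** We use Theorem 4.4 below, whose proof does not depend on the present one. It states that Algorithm 4.3 always returns $h$ with $X+h\in\mathcal F$, and that $h$ is good with probability at least $1/2$ whenever (2.8) holds. In particular all iterates are feasible, and $f(X)$ never increases.

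There are $P$ values of $\Delta$. Suppose that $f(X)-f^*\le\Delta$ when one of them is reached, as is true for $\Delta_0$. Divide the $qq'$ repetitions into $q$ groups of $q'$. Call a group *bad* if, in each of its repetitions, (2.8) holds and $h$ is not good. A group is bad with conditional probability at most $2^{-q'}\le\delta/(qP)$.

Suppose that no group is bad. Then either $f(X)-f^*\le\Delta/2$ at some repetition, or every group contains a good direction. In the second case, (2.9) shows that $f$ decreases by at least $q\theta\Delta/8\ge\Delta/2$. In both cases $f(X)-f^*\le\Delta/2$ when $\Delta$ is halved. A union bound over the $qP$ groups proves the probability statement.

The number of repetitions is $Pqq'=O(L^2)$. By Lemma 3.2 and Theorem 4.4, each takes $O(L^6)$ products and $O(N^dL^6)$ further operations. **QED**

The form of $\mathcal F$ matters only in Lemma 4.1. The theorem therefore also holds when $\mathcal F$ is a polytope in the unit ball of $\mathbb R^N$, defined by $O(N)$ inequalities and containing a known ball of radius $\varrho$.

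Several polynomials can be treated by Lagrangian duality.

**Corollary 3.5** *Let $f_0,\dots,f_p$, $p\ge1$, each satisfy Assumption 1.1. With probability $1-\delta$, the function $\max_jf_j$ can be minimized over $\mathcal F$ to accuracy $\epsilon$ in*

$$\big(pN^{\omega_d+o(1)}+p^2N^d+p^4\big)(L+\log p)^{O(1)}$$

*operations.*

**Proof** Let $v^*$ be the optimal value, and let $\mathcal Y\subset\mathbb R^{p+1}$ be the standard simplex, viewed as a $p$-dimensional body. We use Vaidya's method [20]. It makes $O(p\log(p/\eta))$ queries, at $O(p^3)$ operations each. Each query is answered by a halfspace that does not contain the query point in its interior. At the end, the part of $\mathcal Y$ lying in all these halfspaces contains no ball of radius $\eta$. We take $\eta=\epsilon/((p+1)\Delta_0)$.

A query outside $\mathcal Y$ is answered by a facet. For a query $y\in\mathcal Y$, minimize $\sum_jy_jf_j$ to accuracy $\epsilon$ by Theorem 3.4, with $\delta$ divided by the number of queries. Let $X_y$ be the result and $v=(f_j(X_y))_j$, so that $\langle y,v\rangle\le v^*+\epsilon$. If all entries of $v$ are equal, return $X_y$. Otherwise answer with $\{y':\langle y'-y,v\rangle\ge0\}$.

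Let $\psi(y')$ be the minimum of $\langle y',v\rangle$ over the vectors $v$ obtained. Every $y'\in\mathcal Y$ with $\psi(y')\ge v^*+\epsilon$ lies in all the halfspaces. If $\psi(\bar y)\ge v^*+2\epsilon$ for some $\bar y\in\mathcal Y$, then these points include $(1-s)\bar y+s\mathcal Y$ with $s=\epsilon/\Delta_0$. That set contains a ball of radius $\eta$, which is impossible.

By the minimax theorem, some convex combination of the vectors $v$ therefore has all entries below $v^*+2\epsilon$. Solving a linear program with $p+1$ inequalities to accuracy $\epsilon$ finds one with entries below $v^*+3\epsilon$. The same combination of the points $X_y$ has $\max_jf_j\le v^*+3\epsilon$. Replace $\epsilon$ by $\epsilon/3$. **QED**

If $\omega=2$, then $\omega_d=d$. The next result shows that the exponent in Theorem 3.4 is then best possible for even $d$.

**Proposition 3.6** *Let $d$ be even and $\mathcal F=\{X\succeq0:\operatorname{tr}X=1\}$. There is a constant $C$ such that any algorithm solving (1.2) to accuracy $N^{-C}$ with probability $2/3$, for all $f$ satisfying Assumption 1.1, reads $\Omega(N^d)$ coefficients in the worst case.*

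**Proof** Let $\bar X$ have diagonal entries $1/n$ and off-diagonal entries $1/(2n^2)$, so that $\bar X\succeq I/(2n)$. Let $\mu$ be one of the $\Theta(N^d)$ monomials of degree $d$ in the off-diagonal entries. Put

$$f_0=\tau\big(\|X-\bar X\|^2+\|X-\bar X\|^d\big),\qquad f_\pm=f_0\pm\tau'\mu.$$

We have $\nabla^2f_0\succeq\tau(2+d\|X-\bar X\|^{d-2})I$ and $\|\nabla^2\mu\|=O(1+\|X-\bar X\|^{d-2})$. So these polynomials satisfy Assumption 1.1 for small constants $\tau,\tau'>0$.

Some partial derivative of $\mu$ at $\bar X$ is at least $N^{-O(1)}$. Moving the corresponding entry shows that, for large $N$ and a suitable $C$,

$$\min_{\mathcal F}f_\pm\le\pm\tau'\mu(\bar X)-2N^{-C}.$$

Since $f_++f_-=2f_0\ge0$, no point solves both problems to accuracy $N^{-C}$. Choose $\mu$ and the sign at random. An algorithm that reads $o(N^d)$ coefficients sees the perturbation with probability $o(1)$, so it succeeds with probability at most $1/2+o(1)$. **QED**

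## 4 The calculations of the search direction

In this section $X,\Delta,c,r$ and $B$ are fixed. We use the parameters

$$K=\lceil R^2\rceil,\qquad \ell=1+\lfloor\log_2K\rfloor,\qquad \sigma=\frac1{4\ell\big(2+\sqrt{2\log(8K)}\big)},\qquad S=\big\lceil16K(1+\ell/\sigma^2)\big\rceil.\tag{4.1}$$

Thus $K=O(NL^2)$, $\ell=O(L)$ and $S=O(NL^6)$.

A vector $a$ is a *cut* if $\langle a,h\rangle\le\gamma(h)$ for all $h$. By (3.4), a cut satisfies $|\langle a,h\rangle|\le\|h\|_B$. If $r(y)>M$, then

$$a(y)=\frac{\nabla r(y)}{\langle\nabla r(y),y\rangle}\tag{4.2}$$

is a cut with $\langle a(y),y\rangle=1$. Indeed, the denominator is at least $r(y)>0$, and $\langle\nabla r(y),h-y\rangle\le r(h)-r(y)<0$ for $h\in\Omega$.

Given cuts $a_1,\dots,a_{k-1}$, define

$$\pi_k(h)=\max\big\{0,\ \langle c,h\rangle+\tfrac12,\ \langle a_1,h\rangle-\tfrac14,\ \dots,\ \langle a_{k-1},h\rangle-\tfrac14\big\},\tag{4.3}$$

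and consider the subproblem

$$\Phi_k^*=\min_{X+h\in\mathcal F}\Phi_k(h),\qquad \Phi_k(h)=\tfrac12\|h\|_B^2+R^2\pi_k(h).\tag{4.4}$$

After slack variables are added, (4.4) is a QSDP with a general convex quadratic term. Solving it does not involve the higher coefficients of $f$.

**Lemma 4.1** *For $1\le k\le K$ and any cuts, a point $h_k$ with*

$$X+h_k\in\mathcal F,\qquad \Phi_k(h_k)\le\Phi_k^*+1/512\tag{4.5}$$

*can be computed in $O(N^{2.88}L^4)$ operations.*

**Proof** We use the standard bound for the barrier method [18, Section 2.4]. Let $G$ be a bounded convex set with a self-concordant barrier of parameter $\vartheta$. Let $w$ be a relative interior point such that $w-\nu(w'-w)\in G$ for all $w'\in G$, where $0<\nu\le1$. Starting from $w$, the method minimizes a linear function over $G$, to within $\eta$ times its range, in $O(\sqrt\vartheta\log(\vartheta/(\nu\eta)))$ Newton steps.

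If $X+h\in\mathcal F$, then $\|h\|\le2$ and $\|h\|_B\le2/\beta$. Also $\|c\|=O(N^d/\epsilon)$. Hence there is an explicit $U=(N/\epsilon)^{O(1)}$ that bounds both $\frac12\|h\|_B^2$ and $\pi_k(h)$ for such $h$. We minimize $s+R^2t$ over

$$G=\big\{(Y,s,t):\ Y\in\mathcal F,\ \ \tfrac12\|Y-X\|_B^2\le s\le3U,\ \ \pi_k(Y-X)\le t\le3U\big\}.$$

The logarithmic barrier has $\vartheta=n+k+4$. The point $w=(X^0,2U,2U)$ admits $\nu=\varrho/2$, and the objective has range at most $3U(1+R^2)$. So $O(\sqrt{n+K}\,L)=O(N^{1/2}L^2)$ Newton steps suffice.

The Hessian of $-\log\det Y$ is formed in $O(N^2)$ operations. The linear inequalities contribute a Gram matrix of $O(NL^2)$ vectors, and the Newton system has order $O(N)$. Each step therefore costs $O(N^{2.38}L^2)$. **QED**

We next approximate a given vector by random vectors that do not depend on it. Let $g_1,g_2,\dots$ be independent standard normal vectors in $\mathbb R^N$. For $h\ne0$ put

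$$v=B^{-1}h,\qquad \zeta_j=\langle g_j,v\rangle/\|v\|.$$

Let $s$ be the first index such that $\zeta_1^2+\dots+\zeta_s^2\ge\|v\|^2/\sigma^2$. Define the *sketch*

$$\operatorname{sk}(h)=\frac{\|v\|}{\zeta_1^2+\dots+\zeta_s^2}\sum_{j=1}^s\zeta_j\,Bg_j.\tag{4.6}$$

For $h=0$ put $s=0$ and $\operatorname{sk}(h)=0$.

**Lemma 4.2** *Let $h$ be fixed and $e=\operatorname{sk}(h)-h$. Then*

$$\mathbb E\,s\le4\Big(1+\frac{\|h\|_B^2}{\sigma^2}\Big),\qquad \Pr\Big(\max\{\gamma(e),\gamma(-e)\}>\frac1{4\ell}\Big)\le\frac1{4K}.\tag{4.7}$$

**Proof** Assume $h\ne0$. Each event $\zeta_j^2\ge1$ has probability greater than $1/4$, and we stop at the latest when $\lceil\|v\|^2/\sigma^2\rceil$ of them have occurred. This proves the first bound.

Let $\Pi$ be the orthogonal projection onto $v^\perp$. Since $g_j=\zeta_jv/\|v\|+\Pi g_j$,

$$e=\frac{\|v\|}{\sum_{j\le s}\zeta_j^2}\sum_{j\le s}\zeta_j\,B\Pi g_j.$$

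The vectors $\Pi g_j$ are independent of the numbers $\zeta_j$. Conditionally on the latter, $e$ is distributed as $\sigma'B\Pi\xi$, where

$$\sigma'=\|v\|\Big(\sum_{j\le s}\zeta_j^2\Big)^{-1/2}\le\sigma.$$

By (3.4), the function $z\mapsto\gamma(B\Pi z)$ is 1-Lipschitz. By Jensen's inequality and (3.3), $\mathbb E\,\gamma(B\Pi\xi)\le2$. A 1-Lipschitz function of $\xi$ exceeds its mean by $u$ with probability at most $\exp(-u^2/2)$ [4, Theorem 5.6]. Take $u=\sqrt{2\log(8K)}$ and apply this to both $e$ and $-e$. **QED**

Sketching every trial point separately would need too many random vectors. Sketching consecutive differences would accumulate too many errors. We use dyadic differences instead.

For $k\ge1$, let $k^-$ be $k$ minus the largest power of two that divides $k$. For $k\le K$, the chain $k,k^-,(k^-)^-,\dots$ reaches 0 in at most $\ell$ moves. Moreover, the intervals $(k^-,k]$, $1\le k\le K$, fall into $\ell$ classes according to their length, and the intervals in each class are disjoint.

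Write

$$r(h)=\mathcal T[h,\dots,h]+r_{<d}(h),$$

where $\mathcal T$ is a symmetric tensor of order $d$ and $r_{<d}$ has degree less than $d$. Let $\mathcal T[y]$ be the tensor of order $d-1$ obtained by contracting one index with $y$. It is linear in $y$. Once $\mathcal T[y]$ is known, $r(y)$ and $\nabla r(y)$ can be computed in $O(N^{d-1})$ operations.

**Algorithm 4.3**

**Step 1** *Draw $g_1,\dots,g_S$ and compute all the tensors $\mathcal T[Bg_j]$. Set $h_0=y_0=0$, $\mathcal T[y_0]=0$ and $k=1$.*

**Step 2** *Compute $h_k$ satisfying (4.5).*

**Step 3** *Set $y_k=y_{k^-}+\operatorname{sk}(h_k-h_{k^-})$, using in (4.6) the next unused vectors $g_j$. If they run out, return 0. Obtain $\mathcal T[y_k]$ by adding the same combination of the tensors $\mathcal T[Bg_j]$ to $\mathcal T[y_{k^-}]$.*

**Step 4** *If $r(y_k)\le M$, return $h_k$. Otherwise set $a_k=a(y_k)$ by (4.2).*

**Step 5** *If $k=K$, return 0. Otherwise set $k:=k+1$ and go to Step 2.*

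**Theorem 4.4** *Algorithm 4.3 always returns $h$ with $X+h\in\mathcal F$, after $O(L^6)$ products and $O(N^dL^6)$ further operations. If (2.8) holds, then $h$ is a good direction with probability at least $1/2$.*

**Proof** Feasibility is clear. Regard $\mathcal T$ as an $N^{d-1}\times N$ matrix. Step 1 multiplies it by an $N\times S$ matrix, which takes $\lceil S/N\rceil=O(L^6)$ products. Forming the vectors $Bg_j$ takes $O(SN^2)$ operations. Each $g_j$ is used at most once, so Steps 3 and 4 take $O((S+K)N^{d-1})=O(N^dL^6)$ operations in total. By Lemma 4.1, Step 2 takes $O(N^{3.88}L^6)$ in total. This proves the cost bound.

Now assume (2.8). For the analysis, let the supply of vectors $g_j$ be infinite. We will show that more than $S$ of them are rarely used.

We begin with estimates that hold for every outcome of the random choices. Let $h^*$ be as in Lemma 2.2. Since all $a_i$ are cuts, $\pi_k(h^*)=0$. By (3.4), $\|h^*\|_B\le R/4$. Put $\Phi_0(h)=\frac12\|h\|_B^2$, whose minimum is $\Phi_0^*=0$. Then

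$$0=\Phi_0^*\le\Phi_1^*\le\Phi_2^*\le\dots\le R^2/32.\tag{4.8}$$

Let $\hat h_k$ be the exact minimizer of $\Phi_k$, so that $\hat h_0=0$. By (4.5) and (4.8),

$$\pi_k(\hat h_k)\le\tfrac1{32},\qquad \pi_k(h_k)\le\tfrac1{16}\qquad(k\ge1).\tag{4.9}$$

Each $\Phi_j$ is 1-strongly convex in the norm $\|\cdot\|_B$, and $\Phi_j\le\Phi_k$ for $j<k$. Hence

$$\Phi_k^*\ge\Phi_j(\hat h_k)\ge\Phi_j^*+\tfrac12\|\hat h_k-\hat h_j\|_B^2,\qquad j<k.\tag{4.10}$$

Strong convexity and (4.5) also give

$$\|h_k-\hat h_k\|_B\le\tfrac1{16}.\tag{4.11}$$

From (4.10) and (4.11),

$$\|h_k-h_{k^-}\|_B^2\le4(\Phi_k^*-\Phi_{k^-}^*)+\tfrac1{32}.$$

Sum this over the iterations performed. Within each of the $\ell$ classes of disjoint intervals, the differences $\Phi_k^*-\Phi_{k^-}^*$ add up to at most $R^2/32$, by (4.8). Therefore

$$\sum_k\|h_k-h_{k^-}\|_B^2\le\frac{\ell R^2}8+\frac K{32}\le\ell K.\tag{4.12}$$

We turn to the random choices. The vector $h_k-h_{k^-}$ depends only on those $g_j$ that were used in earlier iterations. Conditionally on the past, the unused vectors are still independent and standard normal, so Lemma 4.2 applies in every iteration.

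By (4.7) and (4.12), the expected number of vectors used is at most $4K(1+\ell/\sigma^2)\le S/4$. Hence more than $S$ are used with probability at most $1/4$. By (4.7) and a union bound, with probability at least $3/4$ every sketch error $e$ satisfies $\gamma(\pm e)\le1/(4\ell)$. The difference $y_k-h_k$ is a sum of at most $\ell$ sketch errors. Thus, with probability at least $1/2$, the vectors do not run out and

$$\gamma(y_k-h_k)\le\tfrac14,\qquad \gamma(h_k-y_k)\le\tfrac14\qquad\text{for all }k.\tag{4.13}$$

Assume that this event occurs.

Suppose that iteration $k$ produces a cut. Since $\langle a_k,y_k\rangle=1$, (4.13) and (4.11) give

$$\langle a_k,\hat h_k\rangle\ge1-\tfrac14-\tfrac1{16}=\tfrac{11}{16}.$$

On the other hand, (4.9) gives $\langle a_k,\hat h_{k+1}\rangle\le\frac14+\frac1{32}$. Hence $\|\hat h_{k+1}-\hat h_k\|_B\ge\frac{13}{32}$, and (4.10) yields

$$\Phi_{k+1}^*-\Phi_k^*>\tfrac1{16}.$$

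If all $K$ iterations produced a cut, we would have $\Phi_{K+1}^*>K/16\ge R^2/16$, contrary to (4.8).

So the algorithm returns some $h_k$ in Step 4, and $\gamma(y_k)\le1$. By (4.13) and (4.9),

$$\gamma(h_k)\le\gamma(y_k)+\gamma(h_k-y_k)\le\tfrac54,\qquad \langle c,h_k\rangle\le-\tfrac12+\tfrac1{16}.$$

Therefore $h_k$ is a good direction. **QED**

## 5 Conclusion

We have studied SDP with an arbitrary convex polynomial objective of fixed degree, given in dense form, over a bounded feasible set with a known strictly feasible point. The problem reduces to QSDP subproblems, whose total cost is of lower order, and to polylogarithmically many rectangular matrix products. This lowers the arithmetic cost from $N^{d+1}$ to $N^{\omega_d+o(1)}$, up to logarithmic factors.

The result is asymptotic. The algorithm is randomized, its constants grow quickly with $d$, and we have not analysed rounding errors. It remains open whether the same bound can be reached deterministically, and whether $N^{d+o(1)}$ operations suffice without any assumption on matrix multiplication.
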